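# On Stop-N-Go with Bigram Concepts: Under SETH, Grid Search Has an Asymptotically Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stop-N-Go problem of Prediction Games asks for the edge probabilities among concepts that minimize the cost of interpreting a corpus. For unigram concepts, Madani showed that pair counts narrow the search to a list of policies whose length is bounded independently of the corpus. We show that essentially none of this saving survives one round of composition.

Fix $q\ge4$ symbols and take all $k=q^2+q$ unigrams and bigrams as concepts, with exact match, no overlap, and horizontal left-to-right edges. On a corpus of size $N$, grid search comes within a factor $1+\varepsilon$ of the optimum in time $N\varepsilon^{-k(k+1)/2}$, up to logarithmic factors. Under the Strong Exponential Time Hypothesis (SETH), any algorithm that does so in time $O(N^a\varepsilon^{-b})$ has $3a+2b\ge k^2-O(k^{3/2})$. Thus the exponent $k^2/2$ is optimal, leading constant included, among algorithms with $a=o(k^2)$. Unconditionally, a list of candidates computed from pair counts needs $\varepsilon^{-(1/2-o(1))k^2}$ members. Both lower bounds also hold for ordinary Viterbi training and for maximum likelihood summed over segmentations.

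## 1. Introduction

A learner that builds its own **concepts** must settle two things together: how to cut its input into concepts, and how strongly each concept should predict the others. Within Prediction Games, Madani (2026) formalizes this task as **Stop-N-Go** cost minimization and analyzes it for unigrams.

The central simplification is that paper's Corollary 1. Some optimal policy gives every edge between concepts either its corpus conditional probability or zero. With $k$ concepts, one pass of counting therefore leaves at most $2^{k^2}$ candidates, however long the corpus and however high the desired accuracy.

The purpose of the framework, however, is to compose concepts into n-grams, and Madani leaves open which properties carry over. Two questions arise as soon as bigrams are added:

1. (structure) Do counts of adjacent concepts still narrow the search to a short list of policies?
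2. (computation) If not, is any method substantially faster than trying all edge weights on a grid?

In the worst case both answers are negative, the first unconditionally and the second under SETH. Informally:

*With unigrams, each edge is a switch. With bigrams, almost every edge is a dial, and the dials must be searched jointly.*

The vocabulary in our lower bounds is fixed and is the natural one: every string of length one or two. All of the difficulty comes from the corpus. We show that a corpus can plant a satisfiability instance in the *binary digits* of quantities determined by the edge weights, using almost every digit that matters to the cost.

Sect. 2 describes the model. Sect. 3 states the results and gives the construction. We then discuss related work and conclude. Complete proofs are in the appendices.

## 2. An Overview of Stop-N-Go with N-Grams

We keep the setting of Sect. 3 of Madani (2026): exact match, no overlap, and horizontal left-to-right edges. The only change is that a concept may have several symbols. Logarithms are natural unless a base is shown.

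### 2.1 Concepts and Edges

A **vocabulary** over an alphabet $\mathcal A$ is a finite set of nonempty strings, called concepts, that contains $\mathcal A$. There are two helper nodes, *start* and *stop*. A **policy** $Q$ gives *start* and each concept a probability distribution over the concepts and *stop*. We call these distributions its rows. An edge $e$ costs $-\log Q(e)$.

Our lower bounds concern the vocabulary
$$\mathcal V_q=\mathcal A\cup\mathcal A^2,\qquad |\mathcal A|=q\ge4 .$$

### 2.2 Interpreting an Episode

A **corpus** $\mathcal C$ is a bag of strings, called episodes. Its size $N$ is the number of symbols plus the number of episodes.

A **chain** is a walk from *start* through one or more concepts to *stop*. An **interpretation** of an episode is a sequence of chains whose concepts, read in order, spell the episode. An empty episode uses the edge from *start* to *stop*. The cost of an interpretation is the sum of its edge costs.

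We write $\mathrm{cost}_Q(\mathcal C)$ for the sum, over episodes, of the least interpretation cost. Two modifications are also of interest:

- Allowing only one chain per episode gives ordinary Viterbi training.
- Summing the probabilities of all interpretations of an episode, and then taking $-\log$, gives the **soft cost** $\mathrm{soft}_Q$.

Making both modifications gives ordinary maximum likelihood. We call these three objectives the **variants**. The Stop-N-Go cost and all variants lie between the soft cost and the one-chain Viterbi cost.

### 2.3 Discussion: What Do Bigrams Change?

With unigrams, each decision to stop or go depends on two adjacent symbols. With bigrams, one cut affects all the following ones.

**Example 1.** The episode $\mathbf{0000abcd000}$ can be read in two **phases**:
$$\mathbf{00|00|ab|cd|00|0}\qquad\text{or}\qquad\mathbf{0|00|0a|bc|d0|00}.$$
Choosing between them amounts to testing the sign of an alternating sum of edge costs.

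Longer episodes can test integer combinations of such sums. This is the mechanism behind our lower bounds.

## 3. The Bigram Stop-N-Go Cost Minimization Problem

### 3.1 Problem Formulation and Results

The vocabulary is fixed, and hidden constants may depend on it. Throughout, $0<\varepsilon\le1$.

**Definition 1.** A policy is **$\varepsilon$-optimal** for $\mathcal C$ if its cost is at most $1+\varepsilon$ times the minimum.

**Definition 2.** The **pair counts** of a corpus consist of the number of episodes, the number of occurrences of $u$ and of $uu'$ for all concepts $u,u'$, and the numbers of episodes beginning and ending with each concept.

For unigrams, the pair counts determine Madani's list of candidates. The following baseline ignores them.

**Theorem 1 (grid search).** *For any fixed vocabulary of $k$ concepts, there is a list of*
$$O\big((\log N)^{k(k+1)}\,\varepsilon^{-k(k+1)/2}\big)$$
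*policies that contains an $\varepsilon$-optimal policy for every corpus of size $N\ge2$. Such a policy can be found in time $N\varepsilon^{-k(k+1)/2}\,\mathrm{polylog}(N/\varepsilon)$. An exactly optimal policy can be found in time $N^{(k+1)^2+O(1)}$.*

For $\mathcal V_q$, put
$$k=q^2+q,\qquad d=(q-2)^4-1=k^2-O(k^{3/2}).$$

**Theorem 2 (no short list).** *Fix $q\ge4$. For every sufficiently small $\varepsilon$, there are $\Omega(\varepsilon^{-(d+1)/2})$ corpora of size $O(\varepsilon^{-1}\log(1/\varepsilon))$ with identical pair counts, such that no policy on $\mathcal V_q$ is $\varepsilon$-optimal for two of them. The same holds for each variant.*

Theorem 2 leaves open that a better algorithm could use the whole corpus. Our main result addresses all algorithms.

SETH states that for every $\eta>0$ there is a clause width $W$ for which $W$-SAT on $v$ variables has no $O(2^{(1-\eta)v})$ algorithm. The weaker ETH states that 3-SAT has no $O(2^{sv})$ algorithm for some $s>0$ (Impagliazzo & Paturi, 2001).

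**Theorem 3 (no faster search).** *Fix $q\ge4$, $a\ge1$ and $b\ge0$. Suppose an algorithm finds an $\varepsilon$-optimal policy on $\mathcal V_q$ in time $O(N^a\varepsilon^{-b})$. Then for every $W$ and $\eta>0$, $W$-SAT can be solved in time*
$$O\big(2^{((3a+2b)/d+\eta)v}\big).$$
*Hence SETH implies $3a+2b\ge d$, and ETH implies $3a+2b\ge sd$. The same holds for each variant.*

**Corollary 1.** *Assume SETH and let $q\to\infty$. Among Stop-N-Go algorithms for $\mathcal V_q$ with $1<a=o(k^2)$, the best exponent of $1/\varepsilon$ is $(1/2\pm o(1))k^2$. For exact optimization, the best exponent of $N$ lies between $(1/3-o(1))k^2$ and $(1+o(1))k^2$.*

### 3.2 A Family of Hard Corpora

Write $\mathcal A=\{\#\}\cup\Gamma$ and $\Gamma=\{\mathbf0\}\cup\Sigma$, both disjoint unions. Let $g=|\Gamma|=q-1$, and list $\Sigma^4$ as $x_0,\dots,x_d$.

A **window** is a string $w=\mathbf{abcd}\in\Gamma^4$, identified with the edge $\mathbf{ab}\to\mathbf{cd}$. Let $\mathcal P$ be the set of positive stochastic matrices on $\Gamma^2$, and put $c_P(w)=-\log P(w)$. The **even-phase cost** of a string is the total cost of the windows starting at its even indices, counted from 0. The odd-phase cost is defined likewise.

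For $x=\mathbf{abcd}\in\Gamma^4$, define two **tiles**:
$$x^+=\mathbf{0000abcd},\qquad x^-=\mathbf{000abcd0}.$$
A *tiled episode* is a concatenation of tiles followed by $\mathbf{000}$. In such an episode, the windows starting within $x^+$ are
$$\mathbf{0000},\ \mathbf{000a},\ \mathbf{00ab},\ \mathbf{0abc},\ \mathbf{abcd},\ \mathbf{bcd0},\ \mathbf{cd00},\ \mathbf{d000}.\tag{1}$$
The tile $x^-$ has the same windows at the opposite parities.

Let $\mu_x(P)$ be the sum of the eight costs in (1). Let $\ell_x(P)$ be their alternating sum, starting with $+$. Then $x^\pm$ contributes $(\mu_x\pm\ell_x)/2$ to the even phase and $(\mu_x\mp\ell_x)/2$ to the odd phase. Write $\ell_i=\ell_{x_i}$ and $\ell=(\ell_0,\dots,\ell_d)$.

**Definition 3.** Let $B$ be a positive even integer. Let $n^1,\dots,n^J\in\mathbb Z^{d+1}$ be nonzero, with $\sum_j\|n^j\|_1\le B/2$. Their corpus has three parts.

- **Probes.** Each vector $n=n^j$ gives one tiled episode. For each $i$ it has $2|n_i|$ copies of $x_i^+$ or $x_i^-$, according to the sign of $n_i$. Copy number $m$ receives the key $m/(2|n_i|)$, and the tiles appear in order of their keys.
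- **Ballast.** A *round* is the concatenation of $x^+x^-$ over all $x\in\Gamma^4$. Take a tiled episode of $B$ rounds. For each $i$, delete $\sum_j|n_i^j|$ pairs $x_i^+x_i^-$ from its last $B/2$ rounds.
- **Guards.** There are $K^2B$ copies of the episode $\#$, and $KB$ copies of each one-symbol episode from $\Gamma$. The integer $K$ is fixed in Lemma 1.

The probes and ballast form the **body**. Its length is
$$N'=16g^4B+3(J+1)\le17g^4B.$$
Thus $N=\Theta(B)$. Let $C_0=O(B)$ be the minimum cost of the guards alone.

Define positive integers $\alpha_w$ by $\sum_{x\in\Gamma^4}\mu_x(P)=\sum_w\alpha_wc_P(w)$, collecting equal windows. Normalize the rows of $\alpha$ to obtain $P_0\in\mathcal P$, and put
$$H_0=\sum_w\alpha_wc_{P_0}(w),\qquad D(P)=\sum_w\alpha_w\log\frac{P_0(w)}{P(w)}.$$
Pinsker's inequality, applied row by row, gives $D(P)\ge\frac12\|P-P_0\|^2$ in the Euclidean norm.

The cheaper phase of probe $n$ costs $\sum_i|n_i|\mu_{x_i}-|\langle n,\ell\rangle|$. A pair $x^+x^-$ costs $\mu_x$ in either phase. So the cheaper phases of all body episodes together cost
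$$\Phi(P)=B\big(H_0+D(P)\big)-\sum_{j=1}^J\big|\langle n^j,\ell(P)\rangle\big|.\tag{2}$$

An interpreter can also use unigrams, change phase, or restart. The next lemma shows that these options gain nothing. Let $P_Q$ be the restriction of $Q$ to windows, with its rows normalized.

**Lemma 1.** *There are constants $K,\Lambda$, depending only on $q$, such that every corpus of Definition 3 has the following properties.*

*(a) For each $P\in\mathcal P$, some policy has one-chain Viterbi cost at most $C_0+\Phi(P)+O((J+1)\log N)$.*

*(b) If $\mathrm{soft}_Q(\mathcal C)\le C_0+(H_0+1)B$, then $P_Q\in\mathcal P$, all its window costs are at most $\Lambda$, and*
$$\mathrm{soft}_Q(\mathcal C)\ge C_0+\Phi(P_Q).$$

**Lemma 2.** *All the values $\ell_i(P_0)$ equal one number $\lambda>0$, which is the logarithm of a rational. The differentials of $\ell_0,\dots,\ell_d$ on $\mathcal P$ are linearly independent at $P_0$.*

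Equation (2) is a smooth bowl minus a sum of absolute values that we control. For Theorem 3, we choose the absolute values to cancel the bowl along $d$ directions and leave a small ripple encoding a formula. A ripple of frequency $R$ can have height about $R^{-2}$ before its curvature exceeds that of the bowl. So accuracy $\varepsilon$ exposes about $\frac12\log_2(1/\varepsilon)$ Boolean variables per direction. Appendix C makes this precise.

### 3.3 Summary and Discussion

- Madani's finite list has no analogue based on pair counts once all bigrams are concepts.
- Under SETH, all but an $O(k^{-1/2})$ fraction of the edge weights contribute fully to the exponent. For the 96-symbol alphabet of Madani's NSF experiments and $a$ near 1, the lower and upper exponents are about 39.0 million and 43.4 million.
- Forbidding restarts, or summing over interpretations, does not remove the difficulty.

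These are worst-case statements about high accuracy, and the hidden constants are large. They do not predict performance on natural text, and they do not cover vertical edges or approximate match.

## 4. Related Work

The problem and the unigram analysis are due to Madani (2026), including the fact that an optimal policy matches the edge frequencies of its interpretations. The closest hardness results concern latent-variable training. Cohen and Smith (2010) prove NP-hardness of Viterbi training for probabilistic grammars. Abe and Warmuth (1992) prove hardness of likelihood maximization for probabilistic automata over a growing alphabet.

Work on tokenization establishes hardness of choosing a vocabulary to minimize token count (Whittington et al., 2024; Kastreva et al., 2026; Ion et al., 2026). In all these results the model or vocabulary grows with the input. We know of no earlier lower bound that determines the leading constant in the exponent for training a segmentation model of fixed size.

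Pachter and Sturmfels (2004) and Elizalde and Woods (2007) study the geometry and number of Viterbi solutions when the number of parameters is fixed. Such counts do not themselves bound running time from below. The sum of absolute values in (2) is the support function of a zonotope, and Froese et al. (2025) prove hardness of zonotope containment parameterized by dimension.

The rate $\varepsilon^{-d/2}$ is the classical black-box complexity of minimizing a function with bounded second derivatives (Nemirovsky & Yudin, 1983). Theorem 3 obtains essentially this rate for an explicit objective whose entire input is visible.

We borrow three ideas. Quantizing parameters at square-root precision is standard in minimum description length (Rissanen, 1986). Approximating functions by hinges through their Fourier expansions goes back to Breiman (1993), building on Barron (1993). Splitting Boolean variables into groups is a standard step in SETH reductions (e.g., Pătraşcu & Williams, 2010).

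## 5. Summary

We asked how far the unigram simplification of Stop-N-Go extends. For the complete bigram vocabulary, pair counts leave nearly as many candidates as a blind grid, and under SETH no algorithm improves the leading term of the grid's exponent without a comparable exponent in the corpus size. The constant for exact optimization remains between $1/3$ and $1$. The corresponding exponent for networks of bounded out-degree is also open.

## Appendix A. Grid Search (Proof of Theorem 1)

Fix an interpretation of the corpus. By Gibbs' inequality, its cost is minimized by normalizing its edge counts row by row. There are finitely many interpretations, so some optimal policy has this form.

Each of the $(k+1)^2$ edge counts is at most $N$. We can enumerate all count tables and evaluate each resulting policy by dynamic programming over positions and last concepts, using exact rational probabilities. This gives the exact algorithm.

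For the approximation, choose a power of two $\delta\in(\sqrt\varepsilon/2,\sqrt\varepsilon]$. List all rows obtained by normalizing $k+1$ weights from
$$\{0\}\cup\{(1+\delta)^{-j}:0\le j\le\log_{1+\delta}N\},$$
with at least one weight equal to 1. There are $O((\delta^{-1}\log N)^k)$ such rows. Choosing each of the $k+1$ rows independently gives the stated list size.

Consider a used row of an optimal count table, with empirical distribution $p$ and largest probability $p^*$. Divide its counts by the largest count, and round each positive ratio up to an allowed weight. This multiplies entry $e$ by $1+\xi_e$, where $0\le\xi_e\le\delta$ and $\xi_e=0$ at the largest entry. The normalized row $p'$ satisfies
$$\mathrm{KL}(p\|p')=\log(1+\mathbb E_p\xi)-\mathbb E_p\log(1+\xi)\le\tfrac12\mathbb E_p\xi^2\le\tfrac{\delta^2}2(1-p^*).$$
The entropy of $p$ is at least $-\log p^*\ge1-p^*$. So the cost of each row, under the same interpretation, grows by a factor of at most $1+\varepsilon/2$.

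Each listed policy can be evaluated in $O(N)$ arithmetic operations. Its nonzero edge costs are $\Omega(1/N)$, so $\mathrm{polylog}(N/\varepsilon)$ bits give relative error $\varepsilon/10$. The policy with the best computed value is then $\varepsilon$-optimal. ∎

## Appendix B. More on the Hard Corpora

### B.1 Only the Two Phases Matter (Proof of Lemma 1)

Let $M=(K^2+gK)B$ be the number of guards, and let $\pi$ be their empirical distribution. Each guard has only one interpretation. Under any policy $Q$, the guards therefore cost
$$C_0+M\,\mathrm{KL}\big(\pi\,\|\,Q(\mathit{start}\to\cdot)\big)-M\sum_{u\in\mathcal A}\pi(u)\log Q(u\to\mathit{stop}).\tag{3}$$

**Part (a).** Give *start* the row $\pi$, send every unigram to *stop*, and use $P$ on $\Gamma^2$. Choose the other rows arbitrarily. Then mix each row with the uniform distribution, giving the latter weight $1/N$.

Every edge now costs $O(\log N)$, and mixing raises no edge cost by more than $2/N$. A body episode has odd length. Read it as one chain in its cheaper phase, with a single unigram at one end. This uses exactly the windows of that phase and three other edges. Summing over episodes proves (a).

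**Part (b).** All constants introduced below depend only on $q$. We choose $K$ last.

*Step 1: starts and unigrams are expensive.* Each gap between adjacent symbols lies inside a bigram, between concepts of one chain, or between chains. So the body has at most $3^{N'}$ interpretations. The hypothesis then gives
$$\mathrm{cost}_Q(\mathcal C)\le C_0+\kappa B,\qquad\kappa=H_0+1+17g^4\log3.$$
The body, and each of the two excess terms in (3), thus costs at most $\kappa B$.

It follows that $Q(u\to\mathit{stop})\ge1-\kappa/K$ for every $u\in\Gamma$. By Pinsker's inequality and $\pi(\#)\ge1-g/K$, we also have $Q(\mathit{start}\to\#)\ge1-\beta$, where $\beta=(g+\kappa)/K$. Hence, in the body, every start edge and every edge from a unigram to a concept has probability at most $\beta$. Call these edges *expensive*.

In an interpretation of the body, call each unigram and each beginning of a chain a *defect*. The number of expensive edges is at least the number of chains. It is also at least the number of unigrams, since each chain has at most one unigram followed by *stop*. So $m$ defects entail at least $m/2$ expensive edges.

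*Step 2: window costs are bounded.* Consider the first $B/2$ rounds of the ballast. At least $B/2-m$ of them contain no defect. Such a round is covered by consecutive bigrams of one chain. It contains every window $w$ at both parities, once inside $w^+$ and once inside $w^-$. Therefore:

> (∗) An interpretation of the body with $m$ defects uses every window edge at least $B/2-m$ times.

The cheapest interpretation has $\frac m2\log(1/\beta)\le\kappa B$. For large $K$ this gives $m\le B/4$. By (∗), every window then satisfies $-\log Q(w)\le\Lambda:=4\kappa$. Put $P=P_Q$. Since $P(w)\ge Q(w)$, its window costs are also at most $\Lambda$.

*Step 3: each defect saves at most a constant.* Take a prefix of the tiles of probe $n$, with last key $\theta$. Its number of tiles of type $i$ is within 1 of $2|n_i|\theta$. So, over the windows starting in any interval, the even-phase cost minus the odd-phase cost equals
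$$2(\theta'-\theta)\langle n,\ell(P)\rangle+O(1)\qquad\text{for some }\theta'\ge\theta.$$
In the ballast this difference is $O(1)$, because complete pairs cancel. In either case, the phase that is cheaper on the whole episode costs at most $O(1)$ more than the other phase on any interval.

A *run* is a maximal sequence of consecutive bigrams within a chain. Consider any interpretation of the body, with $m$ defects and $z$ runs. Each run follows *start* or a unigram, so $z\le m$.

Under $P$, the edges inside a run cost at least as much as the episode's cheaper phase does on that interval, minus $O(1)$. A position covered by a unigram contributes at most $\Lambda$ to that phase. So the edges inside all runs have total $P$-cost at least $\Phi(P)-C_1m$, for a constant $C_1$.

*Step 4: summing over interpretations.* For $u\in\Gamma^2$, let
$$r_u=1-\sum_{u'\in\Gamma^2}Q(u\to u'),\qquad r=\max_u r_u.$$
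A window edge leaving $u$ has $Q$-probability $1-r_u$ times its $P$-probability. The edge leaving the end of a run has probability at most $r$. Combining Steps 1 and 3 with (∗), our interpretation has probability at most
$$e^{-\Phi(P)+C_1m}\,\beta^{m/2}\,r^z\,(1-r)^{B/2-m}\le e^{-\Phi(P)-rB/2}\,\zeta^m r^z.$$
Here $\zeta=e^{C_1+\Lambda}\sqrt\beta$, we used $1-r\ge e^{-\Lambda}$, and $0^0=1$.

An interpretation is determined by its sequence of chain beginnings, unigrams and runs, together with the end positions of the runs. So at most $3^{m+z}\binom{N'}z\le9^m\binom{N'}z$ interpretations have given values of $m$ and $z$.

Choose $K$ so large that also $18\zeta\cdot17g^4\le1/2$. Then
$$\sum_{z\ge0}\binom{N'}z r^z\sum_{m\ge\max(z,1)}(9\zeta)^m\le(1+18\zeta r)^{N'}\le e^{rB/2}.$$
The interpretations of the body therefore have total probability at most $e^{-\Phi(P)}$. The guards cost at least $C_0$, which proves (b). ∎

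### B.2 The Center of the Bowl (Proof of Lemma 2)

Let $\mathbf a,\mathbf b,\mathbf c,\mathbf d\in\Sigma$. Counting occurrences in (1), over all $x\in\Gamma^4$, gives:

| Window $w$ | $\alpha_w$ |
|---|---|
| $\mathbf{abcd}$, $\mathbf{ab0a}$ | $1$ |
| $\mathbf{0abc}$, $\mathbf{abc0}$ | $1+g$ |
| $\mathbf{00ab}$, $\mathbf{ab00}$ | $1+g+g^2$ |
| $\mathbf{000a}$, $\mathbf{a000}$ | $(1+g)(1+g^2)$ |
| $\mathbf{0000}$ | $(1+g)^2(1+g^2)$ |

The row sum is $3g^2$ for $\mathbf{ab}$, it is $3g^2+g^3$ for $\mathbf{0a}$ and $\mathbf{a0}$, and it is $3g^2+2g^3+3g^4$ for $\mathbf{00}$. Substituting into the alternating sum, for every $i$,
$$e^{\ell_i(P_0)}=\Big(1-\frac{g^2}{(1+g+g^2)^2}\Big)\Big(1+\frac{8g^2}{(g+3)^2}\Big)\ge\frac89\cdot\frac32>1.$$

For independence, let $x_i=\mathbf{abcd}$, and move probability from the window $\mathbf{ab0a}$ to $x_i$. Both lie in the same row. The first occurs in none of $\ell_0,\dots,\ell_d$, and the second occurs only in $\ell_i$. So only $\ell_i$ has a nonzero derivative in this direction. ∎

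### B.3 Identical Counts, Different Policies (Proof of Theorem 2)

Take an even $B=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ and a single probe $n=B\nu$. Here $0<\nu_i\le\nu_{\max}$ for a small constant $\nu_{\max}$.

All these corpora have the same guards and the same multiset of windows. Each has two body episodes, both beginning and ending with $\mathbf{000}$. In the body, every occurrence of a string of length at most four begins a window or lies in a final $\mathbf{000}$. So the pair counts agree.

Define weights $\alpha^\nu$ by collecting windows in
$$\sum_w\alpha^\nu_wc_P(w)=\sum_w\alpha_wc_P(w)-\langle\nu,\ell(P)\rangle.\tag{4}$$
They are all at least $1/2$ when $\nu_{\max}$ is small. Let $P_\nu$ be their row normalization.

Suppose $Q$ is $\varepsilon$-optimal. Lemma 1(a) at $P_0$ shows that, for small $\varepsilon$, the hypothesis of Lemma 1(b) holds. Since $\log N=O(\varepsilon B)$, the two parts of that lemma give
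$$\Phi(P_Q)\le\inf_P\Phi(P)+O(\varepsilon B).$$
Comparing with $P_0$ yields $D(P_Q)=O(\nu_{\max}+\varepsilon)$. By Lemma 2, all $\ell_i(P_Q)$ are then positive, provided $\nu_{\max}$ and $\varepsilon$ are small.

Thus $\Phi/B$ equals (4) at $P_Q$, and it is at most (4) at $P_\nu$. So $P_Q$ minimizes (4) to within $O(\varepsilon)$, and Pinsker's inequality gives $\|P_Q-P_\nu\|=O(\sqrt\varepsilon)$. For $x_i=\mathbf{abcd}$, the table above shows that
$$P_\nu(\mathbf{abcd})/P_\nu(\mathbf{ab0a})=1-\nu_i.$$
Hence $Q$ determines $\nu$ to within $O(\sqrt\varepsilon)$. Let $\nu$ range over a grid whose spacing is a multiple of $1/B$ and a sufficiently large constant times $\sqrt\varepsilon$. This gives the required corpora. ∎

## Appendix C. Planting a Formula (Proof of Theorem 3)

Fix $q$ and $W$. We are given a $W$-CNF formula on $v$ variables. We may assume that no clause is repeated and that no clause repeats a variable, so there are $\mathrm{poly}(v)$ clauses. Put $R=2^{v/d}$. All limits are as $v\to\infty$.

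### C.1 From Clauses to Waves

**Lemma 3.** *There is a function $S:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *It is a sum of $\mathrm{poly}(v)$ terms $s\cos\langle\omega,\theta\rangle$ or $s\sin\langle\omega,\theta\rangle$, with $|s|\le\mathrm{poly}(v)$, $\omega\in2\pi\mathbb Z^d$ and $\|\omega\|\le R^{1+o(1)}$. These terms can be computed to $O(v)$ bits in polynomial time.*
2. *If the formula is unsatisfiable, then $S\ge1$ everywhere.*
3. *If it is satisfiable, then $S(\theta)\le1/4$ for some $\theta\in[0,1]^d$.*

*Proof.* Divide the variables evenly among the $d$ coordinates. Give each variable one binary digit of its coordinate. Reserve two further digits after every $\lceil\log_2v\rceil$ variables, and after the last variable. Each coordinate uses $(1+o(1))v/d$ digits.

Let $\chi$ be the 1-periodic indicator of $[1/2,1)$, so that digit $j$ of $\theta_i$ is $\chi(2^{j-1}\theta_i)$. Let $\chi_Z$ be the convolution of $\chi$ with the Fejér kernel $Z^{-1}(\sin\pi Zy/\sin\pi y)^2$. This is a trigonometric polynomial of degree below $Z$, with values in $[0,1]$ and Fourier coefficients of modulus at most 1. The kernel is at most $1/(4Zy^2)$ for $|y|\le1/2$. Therefore
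$$|\chi_Z(y)-\chi(y)|\le16v^2/Z\quad\text{whenever}\quad\mathrm{dist}\big(y,\tfrac12\mathbb Z\big)\ge\frac1{8v}.\tag{5}$$
Take $Z$ to be $64v^2$ times the number of clauses.

Independently set the variable at digit $j$ of coordinate $i$ to true with probability $\chi_Z(2^{j-1}\theta_i)$. Let $S(\theta)$ be the expected number of violated clauses. Each clause contributes a product of at most $W$ factors $\chi_Z$ or $1-\chi_Z$. Expanding these products gives property 1. Property 2 is immediate.

For property 3, write a satisfying assignment into the digits, and write 01 in each reserved pair. Each variable's digit is followed by both a 0 and a 1 within $\lceil\log_2v\rceil+1$ places, so (5) applies. Each clause is then violated with probability at most $16v^2/Z$. ∎

### C.2 The Function to Be Cancelled

Near $P_0$, define
$$t_i(P)=\frac{\ell_i(P)}{\ell_0(P)}-1\quad(1\le i\le d),\qquad F(P,\tau)=\frac{D(P)+\tau}{\ell_0(P)}.$$
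By Lemma 2, we can complete $t$ to analytic coordinates $(t,y)$ on $\mathcal P$, taking $y$ to consist of suitable entries of $P-P_0$.

At $\tau=0$, the function $F$ has value zero, gradient zero and positive definite Hessian at $(t,y)=0$. Fix a small box on which $F$ is strictly convex in $y$ for all small $\tau$. By the implicit function theorem, its minimizer in $y$ is analytic in $(t,\tau)$ near zero. So
$$h(t,\tau)=\min_yF(t,y,\tau)$$
is analytic there. At the origin,
$$h=0,\qquad\nabla_th=0,\qquad\partial_\tau h=1/\lambda,\qquad\nabla_t^2h\succ0.\tag{6}$$
The last matrix is a Schur complement of the Hessian of $F$.

The Taylor coefficients of $D$ and the $\ell_i$ at the rational point $P_0$ lie in $\mathbb Q(\lambda)$. Inverse and implicit differentiation use only field operations. Hence each Taylor coefficient of $h$ is a fixed element of $\mathbb Q(\lambda)$, and can be computed to $O(v)$ bits in polynomial time.

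Fix a rational $\gamma\in(0,1/3)$. Set
$$\rho=R^{-\gamma},\qquad\sigma=R^{-2-3\gamma},\qquad\delta=R^{-1-2\gamma},\qquad B=2\lceil R^{3+5\gamma}\rceil.$$
Let $p(t)$ be the Taylor polynomial of $h$ of total degree $\lceil9/\gamma\rceil$, evaluated at $\tau=\rho$. Then
$$|p(t)-h(t,\rho)|=O(R^{-3})=o(\sigma)\qquad\text{for }\|t\|\le\rho^{1/3}.\tag{7}$$
The function we want the probes to realize is
$$f(t)=p(t)+\sigma\big(\tfrac12-S(t/\rho)\big).$$
By (6) and Lemma 3, $f(0)=\rho/\lambda+o(\rho)$ and $\|\nabla f(0)\|=O(\rho)$.

### C.3 From Waves to Probes

**Lemma 4.** *There are $J\le R^{1+\gamma+o(1)}$ affine functions $A_j$, whose coefficients have total absolute value $O(\rho)$, such that $G=\sum_j|A_j|$ satisfies*
$$G(t)\le f(t)\ \text{ for }\|t\|\le\rho^{1/3},\qquad G(t)\ge f(t)-o(\sigma)\ \text{ for }t\in[0,\rho]^d.$$
*Each coefficient can be computed to $O(v)$ bits in time $\mathrm{poly}(v)$.*

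*Proof.* Let $I=[-\rho^{1/3},\rho^{1/3}]$. A *ridge function* has the form $\psi(\langle\xi,t\rangle)$ with $\|\xi\|=1$.

*Step 1: convex ridge functions.* By polarization, each monomial is a fixed linear combination of powers of linear forms, all of the monomial's degree. So the part of $p$ of degree at least three is a sum of $O(1)$ ridge functions, each with $|\psi''|=O(\rho^{1/3})$ on $I$.

Each nonconstant term of $\sigma S(t/\rho)$ is also a ridge function, with
$$|\psi''|\le\sigma\rho^{-2}R^{2+o(1)}=R^{-\gamma+o(1)}.$$
Call these bounds on the second derivatives $\eta_j$. There are $R^{o(1)}$ terms, so $\sum_j\eta_j=o(1)$.

Add $\eta_j\langle\xi_j,t\rangle^2/2$ to the $j$th ridge function, which makes it convex on $I$. Subtract the same amount from the quadratic part of $p$. By (6), the remaining quadratic form is within $o(1)$ of a fixed positive definite form. Its Cholesky factorization writes it as a sum of $d$ squares of linear forms.

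After removing each term's tangent at zero, we obtain
$$f(t)=f(0)+\langle\nabla f(0),t\rangle+\sum_j\phi_j(\langle\xi_j,t\rangle).$$
There are $\mathrm{poly}(v)$ terms. They satisfy $\phi_j(0)=\phi_j'(0)=0$ and $0\le\phi_j''\le\kappa_j$ on $I$, with $\sum_j\kappa_j=O(1)$.

*Step 2: tangents.* Let $m=\lceil\sqrt d\,\rho/\delta\rceil=O(R^{1+\gamma})$. Replace each $\phi_j$ by the maximum of its tangent lines $L_{-m},\dots,L_m$ at the points $i\delta$, $|i|\le m$. This maximum is at most $\phi_j$ on $I$, and at least $\phi_j-\kappa_j\delta^2$ on $[-\sqrt d\rho,\sqrt d\rho]$. Since $\delta^2=o(\sigma)$, the resulting function of $t$ satisfies both required inequalities.

*Step 3: absolute values.* Each difference $L_{i+1}-L_i$ has slope in $[0,\kappa_j\delta]$ and vanishes somewhere in $[i\delta,(i+1)\delta]$. So at any point, the values $L_i$ first weakly increase and then weakly decrease with $i$. This gives
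$$\max_iL_i=\tfrac12(L_{-m}+L_m)+\tfrac12\sum_{i=-m}^{m-1}|L_{i+1}-L_i|.$$
The coefficients inside the absolute values have total size $O(\kappa_j\rho)$. The lines $L_{\pm m}$ have slopes $O(\kappa_j\rho)$ and intercepts $O(\kappa_j\rho^2)$.

Collect all terms outside absolute values into one affine function $A$. It has $A(0)=\rho/\lambda+o(\rho)$ and gradient $O(\rho)$. It is therefore positive for $\|t\|\le\rho^{1/3}$, and we may replace it by $|A|$.

This proves the bounds on $J$ and on the coefficients. The computation uses elementary functions of explicit numbers of size $2^{O(v)}$ and one well-conditioned Cholesky factorization. ∎

Since $\ell_0t_i=\ell_i-\ell_0$, each $A_j$ determines a vector $\nu^j\in\mathbb R^{d+1}$ with
$$\ell_0(P)\,A_j(t(P))=\langle\nu^j,\ell(P)\rangle,\qquad\sum_j\|\nu^j\|_1=O(\rho).$$
Choose integer vectors $n^j$ within 1 of $B\nu^j$ in every coordinate, and omit any that are zero. For large $v$,
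$$\sum_j\|n^j\|_1=O(\rho B+J)\le B/2.$$
Let $\mathcal C$ be their corpus. It has size $N=O(R^{3+5\gamma})$ and can be written in time $N\,\mathrm{poly}(v)$. Also $(J+1)\log N=o(\sigma B)$.

### C.4 The Gap

Put $T=C_0+B(H_0-\rho)=O(B)$. Uniformly over $P$ with bounded window costs, (2) gives
$$\frac{C_0+\Phi(P)-T}B=D(P)+\rho-\sum_j|\langle\nu^j,\ell(P)\rangle|+o(\sigma).\tag{8}$$
Near $P_0$, where $\ell_0>0$, the right side equals
$$\ell_0(P)\big[F(P,\rho)-G(t(P))\big]+o(\sigma).\tag{9}$$

**Unsatisfiable formulas.** We claim that every policy has soft cost at least $T$. Suppose $Q$ does not. Then Lemma 1(b) applies, so $P=P_Q$ has window costs at most $\Lambda$ and makes (8) negative.

If $\|P-P_0\|>\rho^{2/5}$, then $D(P)\ge\rho^{4/5}/2$, while the sum in (8) is $O(\rho)$. So (8) is positive.

Otherwise, $P$ lies in our coordinate box and $\|t(P)\|\le\rho^{1/3}$. By (7), $F(P,\rho)\ge p(t)-o(\sigma)$. By Lemmas 3 and 4, $G(t)\le p(t)-\sigma/2$. So (9) is positive. Both cases give a contradiction.

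**Satisfiable formulas.** Take $\theta$ from Lemma 3, put $t=\rho\theta$, and let $P$ attain $h(t,\rho)$. Then
$$\ell_0(P)=\lambda+o(1),\qquad F(P,\rho)\le p(t)+o(\sigma),\qquad G(t)\ge p(t)+\sigma/4-o(\sigma).$$
By (9) and Lemma 1(a), for large $v$ some policy has one-chain Viterbi cost at most $T-\lambda\sigma B/5$.

**Deciding satisfiability.** The Stop-N-Go cost and each variant lie between the two costs just bounded. Run the assumed algorithm with a rational $\varepsilon=\Theta(R^{-2-4\gamma})$, so that $\varepsilon T=o(\sigma B)$.

The returned policy costs at least $T$ if the formula is unsatisfiable, and at most $T-\lambda\sigma B/6$ if it is satisfiable. Since $\sigma B\to\infty$, it suffices to evaluate that cost and $T$ to within an additive 1. Dynamic programming does so in time $N\,\mathrm{poly}(v)$ once the policy has been read.

As $a\ge1$, the total time is at most
$$R^{(3+5\gamma)a+(2+4\gamma)b}\,\mathrm{poly}(v).$$
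Substituting $R=2^{v/d}$ and taking $\gamma$ sufficiently small proves Theorem 3. ∎
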